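# Which Nonparametric Modern Hopfield Models Converge? Constant Curvature for Kernels, Matroids for Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which feature maps and which masks make nonparametric Hopfield retrieval converge for every set of memories. For feature maps, we prove a rigidity theorem. If a smooth positive kernel can separate distant memories and never produces a cycle, then after normalization it is a function of Euclidean distance, or of spherical distance under central projection. With finitely many features, only polynomials in a cosine remain. Hence every positive random feature model with non-collinear frequencies has cycles. We also give three memories on which the elu+1 linear model fails to converge from almost every query, and a model with $d+2$ features that always converges. For masks, we prove an exact criterion: retrieval always converges if and only if the mask maximizes a weighted attention mass. A rank-based mask that keeps at least two memories meets this criterion exactly when it selects the greedy basis of a matroid.

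## 1 Introduction

We study the convergence of the nonparametric modern Hopfield models of Hu et al. (2025). Their framework makes the softmax model of Ramsauer et al. (2021) cheaper in two ways. One replaces the exponential kernel by another feature map. The other restricts the softmax to a mask. In both cases the retrieval map is written down directly, without an energy function.

This construction raises a question that energy-based designs never face: *which of these maps converge for all memories?* Three pieces are missing.

- **(P1) Feature Maps.** Hu et al. (2025, Appendix B) leave the convergence of their linear and random feature models open.
- **(P2) Adaptive Masks.** Their convergence statement (Corollary 4.1.3) concerns queries near a memory in the support set. It does not address arbitrary queries, along whose orbits the mask may change.
- **(P3) Necessity.** Energy functions give sufficient conditions. They do not tell us whether other models converge for other reasons.

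**Overview of Our Theoretical Results.** We show that, under mild hypotheses, the absence of cycles determines the structure of the model. For (P1), the kernel must come from a geometry of constant curvature. For (P2), the mask must solve an explicit maximization problem. Neither result assumes that an energy exists, which addresses (P3).

**Contributions.**

- We prove that cycle-free resolving kernels are radial, and characterize the nondegenerate kernels whose powers are all cycle-free (Theorem 3.1).
- We characterize convergent mask rules, without any regularity assumption (Theorem 3.2).
- We apply these results to finite feature maps, random features and rank-based masks (Corollaries 4.1–4.3), and settle the linear model by an explicit example (Proposition 4.1).

**Notations.** A memory set is a finite list $\Xi=[\xi_1,\dots,\xi_M]\in\mathbb R^{d\times M}$, with repetitions allowed. We write $[M]=\{1,\dots,M\}$. For $S\subseteq[M]$, let $\mathbf 1_S$ be its indicator vector, $w(S)=\sum_{\mu\in S}w_\mu$, and $\mathrm{lse}_S(z)=\log\sum_{\mu\in S}e^{z_\mu}$. The symbols $\nabla_1,\nabla_2$ denote gradients in the two arguments of a kernel.

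**Organization.** Section 2 defines the models. Section 3 states the two main theorems, and Section 4 applies them. All proofs are in Appendix C.

### 1.1 Related Work

**Energy-Based Hopfield Models.** Ramsauer et al. (2021) analyze softmax retrieval through an energy. Santos et al. (2025) derive a broad family of sparse and structured updates from convex potentials. Hoover et al. (2024) run gradient descent on a random feature energy, which is a different update from the kernel average studied here. These works start from an energy, whereas we start from the absence of cycles.

**Mean Shift.** For a radial kernel, kernelized retrieval is the mean shift iteration. Its descent property goes back to Cheng (1995) and Comaniciu and Meer (2002). Zhang and Chen (2021) treat spheres. Yamasaki and Tanaka (2023) prove convergence by the Łojasiewicz inequality, and Pal (2025) treats positive definite radial kernels. Our sufficiency proof adapts the descent and Łojasiewicz arguments. All these works assume radial symmetry, and we know of no earlier proof that it is necessary.

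**Borrowed Ideas.** Our cycles come from resonances of the Neimark–Sacker bifurcation (Kuznetsov, 2004). Reading a metric and a connection off a two-point function is due to Eguchi (1992). Metrics with straight geodesics were classified by Beltrami (1865), and we use the linearized equations found in Eastwood and Matveev (2008). Theorem 3.2 parallels two results of mechanism design: affine maximizers (Roberts, 1979) and the passage from monotonicity to a potential (Saks and Yu, 2005). The link between greedy choice and matroids is classical (Gale, 1968; Edmonds, 1971).

## 2 Background: Kernelized and Masked Retrieval

We work in the auto-associative setting of Hu et al. (2025), where the keys are uncontaminated.

**Kernelized Retrieval.** A *kernel* is a function $\mathcal K(x,y)=\langle\Phi(x),\Phi(y)\rangle>0$ on $\mathbb R^d\times\mathbb R^d$, where $d\ge2$ and $\Phi$ takes values in a Hilbert space. We assume $\mathcal K\in C^\infty$, except in Proposition 4.1. The retrieval map is

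$$\mathcal T(x)=\frac{\sum_\mu\mathcal K(x,\xi_\mu)\,\xi_\mu}{\sum_\mu\mathcal K(x,\xi_\mu)}.\tag{2.1}$$

**Masked Retrieval.** A *mask rule* assigns a nonempty set $\mathcal M(z)\subseteq[M]$ to each score vector $z\in\mathbb R^M$. Like softmax, it must ignore common shifts: $\mathcal M(z+t\mathbf 1)=\mathcal M(z)$. The retrieval map is

$$\mathcal T(x)=\Xi\,\sigma(\Xi^{\mathsf T}x),\qquad \sigma(z)=(\nabla\mathrm{lse}_S)(z)\ \text{ with }S=\mathcal M(z).\tag{2.2}$$

Thus $\sigma$ is the softmax over the selected memories.

**Definition 2.1 (Acyclic and Convergent Models).** A *cycle* is a periodic orbit of $\mathcal T$ that is not a fixed point. A kernel or mask rule is *acyclic* if no memory set has a cycle. It is *convergent* if, for every memory set, every orbit has a limit.

**Remark 2.1 (Temperature).** An inverse temperature $\beta$ amounts to multiplying queries and memories by $\sqrt\beta$. So "all memory sets" is equivalent to "all memory sets in the unit ball, at all $\beta$". We set $\beta=1$.

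## 3 Convergent Nonparametric Modern Hopfield Models

**High-Level Overview.**

- In Section 3.1, we show that retrieval can be made to rotate unless straight lines are geodesics of the kernel's own metric.
- In Section 3.2, we show that a mask rule either has a cycle of length two or has an explicit energy.

### 3.1 Feature Maps

Define the normalized kernel, its logarithmic gradient and its metric by

$$\kappa(x,y)=\frac{\mathcal K(x,y)}{\sqrt{\mathcal K(x,x)\mathcal K(y,y)}},\qquad v_x(u)=\nabla_1\log\kappa(x,x+u),\qquad g(x)=\nabla_1\nabla_2^{\mathsf T}\log\mathcal K(x,x).$$

A nearly constant kernel can converge simply because it forgets the query (Appendix A). The next definition excludes this case.

**Definition 3.1 (Resolving Kernel).** Let $G_x(u)=\frac12\langle u,v_x(u)-v_x(-u)\rangle$. The kernel is *resolving at $x$* if every line through the origin contains a vector $u$ with $G_x(u)>2$. It is *resolving* if this holds at every $x$.

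To interpret $G_x(u)$, store the two memories $x\pm u$ and weight them so that $x$ is a fixed point. Then $G_x(u)$ is the slope of retrieval at $x$ along their line. A resolving kernel can therefore push a query away from the midpoint of two memories. For the softmax kernel, $G_x(u)=\|u\|^2$.

**Definition 3.2 (Radial Kernel).** For an invertible matrix $A$ and a vector $b$, the *flat* and *round* charts are

$$\chi(x)=Ax\qquad\text{and}\qquad\chi(x)=\frac{(1,Ax+b)}{\sqrt{1+\|Ax+b\|^2}}.$$

A kernel is *radial* if $\kappa(x,y)=f\big(\frac12\|\chi(x)-\chi(y)\|^2\big)$ for a flat or round chart $\chi$. We call $f$ its *profile*.

**Theorem 3.1 (Rigidity of Feature Maps).**

- **(a)** Every resolving acyclic kernel is radial.
- **(b)** A radial kernel with a nonincreasing profile has, for every memory set, an energy that strictly decreases away from fixed points. It is therefore acyclic. If the profile is also real analytic, the kernel is convergent.
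- **(c)** Suppose $g(x)\succ0$ for all $x$. Then all powers $\mathcal K^q$, $q=1,2,\dots$, are acyclic if and only if $\mathcal K$ is radial with a nonincreasing profile.

*Proof Sketch.* As the memories vary in a plane, the Jacobians at a given fixed point form a convex set. An expanding rotation in this set can be tuned into a cycle. If there is none, a separation argument shows that $v_x(u)$ is parallel to $g(x)u$. Straight lines are then geodesics of $g$, and Beltrami's theorem applies. Appendix C.1 has the full argument. ∎

**Remark 3.1.** The softmax kernel is flat radial, with $f(s)=e^{-s}$. Part (a) assumes no invariance under translations or rotations. The symmetry is forced by the dynamics.

**Remark 3.2.** Suppose a resolving kernel is a similarity, in the sense that $\kappa(x,x+tu)$ is nonincreasing in $t\ge0$. Then (a) and (b) show that it is acyclic if and only if it is radial.

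### 3.2 Masks

**Theorem 3.2 (Convergent Mask Rules).** For any mask rule, the following are equivalent.

1. No memory set in $\mathbb R^2$ has a cycle of length two.
2. There are constants $c_S\ge0$, indexed by nonempty $S\subseteq[M]$ and not all zero, such that
$$\mathcal M(z)\in\operatorname*{argmax}_{S}\ c_S\sum_{\mu\in S}e^{z_\mu}\qquad\text{for every }z.\tag{3.1}$$
3. The rule is convergent in every dimension.

When these hold, retrieval decreases the energy

$$E(x)=\tfrac12\|x\|^2-\log\max_S\ c_S\sum_{\mu\in S}e^{\langle\xi_\mu,x\rangle}.\tag{3.2}$$

*Proof Sketch.* Any violation of monotonicity of $\sigma$ can be realized as a planar cycle of length two. A monotone map cannot carry curl on its discontinuities, so $\sigma$ has a convex potential. The exponential of this potential is a maximum of linear functions of $e^z$. Appendix C.2 has the full argument. ∎

## 4 Analysis of Efficient Models

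### 4.1 Finitely Many Features

Linear-time retrieval uses a feature map with finitely many components. Only one family of these survives.

**Corollary 4.1 (Finite Feature Maps).** Let $\Phi:\mathbb R^d\to\mathbb R^{D}$ define a resolving acyclic kernel. Then

$$\kappa(x,y)=\varphi(\langle\chi(x),\chi(y)\rangle)$$

for a round chart $\chi$ and a polynomial $\varphi$. Conversely, for every round chart and every integer $q\ge1$, the feature map $\Phi(x)=(1,\chi(x))^{\otimes q}$ is resolving and convergent.

*Proof.* The argument is in Appendix C.3. ∎

**Remark 4.1.** The case $q=1$ uses $d+2$ features. Kernels of the form $1+\cos$ already occur in linear attention, for example in Ghriss and Chakraborty (2026). Corollary 4.1 says that convergence forces this type of design.

**Corollary 4.2 (Positive Random Features).** Let $\Phi(x)=e^{-\|x\|^2/2}\big(e^{\langle w_j,x\rangle}\big)_{j\in[D]}$, as in Choromanski et al. (2021). If the points $w_j$ are not collinear, some memory set has a cycle. For independent standard Gaussian $w_j$ and $D\ge3$, this holds almost surely.

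*Proof.* The argument is in Appendix C.4. ∎

So no number of random features restores the convergence guarantee of the softmax kernel that they approximate. For the linear model, built on the features of Katharopoulos et al. (2020), the failure can affect almost every query.

**Proposition 4.1 (Linear Model).** Let $\Phi(x)=(\mathrm{elu}(x_i)+1)_{i\in[3]}$, and store

$$\xi_1=(3,0,-3),\qquad\xi_2=(-3,3,0),\qquad\xi_3=(0,-3,3).$$

Then retrieval from $x\in\mathbb R^3$ converges only if $x_1=x_2=x_3$.

*Proof.* The argument is in Appendix C.5. ∎

### 4.2 Sparse-Structured Models

A *rank rule* is a mask rule that depends only on the ordering of the scores, with ties broken by index.

**Corollary 4.3 (Matroids).** Consider a rank rule whose masks all have at least two elements. It is convergent if and only if there is a matroid on $[M]$ whose greedy basis for $z$ is always $\mathcal M(z)$. Otherwise it has a planar cycle of length two.

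*Proof.* The argument is in Appendix C.6. ∎

**Example 1 (Convergent Rules).** Fixed windows, random masks drawn once, top-$K$, and top-$K$ within each block are matroid rules. So the three sparse-structured models of Hu et al. (2025) converge from every query, provided the memories and the random mask are held fixed.

**Example 2 (A Window with Top-$K$).** Fix a nonempty proper subset $W\subset[M]$ and $2\le K<M$. Keeping $W$ and the top $K$ scores *outside* $W$ is a matroid rule. Keeping $W$ and the top $K$ scores *overall* is not, because the mask size varies. The first rule converges and the second has cycles.

**Example 3 (Block Selection).** Partition $[M]$ into at least two blocks, each of size at least two, and keep the block containing the best score. This violates basis exchange, so it has cycles.

For an explicit case, take the scalar blocks $(0.3,-0.2,-0.2)$ and $(-0.3,0.2,0.2)$. On $[0,0.3]$, the map $\mathcal T$ has the sign of $3e^{x/2}-4$, which is negative. For $x<0$ we have $\mathcal T(x)=-\mathcal T(-x)$. Every orbit eventually alternates in sign and stays away from zero, so no query converges. Selecting the block of largest attention mass satisfies (3.1) and repairs the rule.

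**Example 4 (Top-$p$).** Keep the shortest initial segment of the ranking with softmax mass at least $p$, where $\frac12<p<1$ and $M\ge3$. Put $w=e^z$. The masks $\{1\}$ and $\{1,2\}$ meet along an open piece of the hyperplane $w_1=p\,w([M])$. Under (3.1), this boundary could not depend on $w_3$. So top-$p$ has cycles. Maximizing $w(S)/|S|^\gamma$ with $0<\gamma<1$ gives a convergent rule of adaptive size.

## 5 Conclusion and Discussion

Convergence for all memories is a strong design constraint. It confines resolving kernels to flat or round geometry, and resolving finite feature maps to polynomials in a cosine. It confines masks to maximizers of weighted attention mass.

**Comparing with Existing Works.** Earlier theory starts from an energy or a radial kernel and deduces convergence. Theorems 3.1 and 3.2 supply converses. They also split the family of Hu et al. (2025): its sparse-structured models converge globally, while its linear and random feature models need not.

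**Limitations and Future Work.** Appendix A lists what remains open.

# Supplementary Material

## A Limitations and Future Work

For a single kernel, Theorem 3.1 determines the geometry. It does not decide which non-monotone profiles are acyclic.

Our general counterexamples are worst-case. We do not bound their norms or, for kernels, the number of memories. We also do not show that their cycles attract. Proposition 4.1 and Example 3 show that failure from almost every query does occur.

We treat kernels and masks separately, and make no claim about capacity or about memories restricted to a sphere.

The resolving hypothesis cannot simply be dropped. Take $\mathcal K(x,y)=1+\epsilon\psi(x)\psi(y)$, where $0\le\psi\le1$ is a nonzero smooth bump supported in the unit ball. This kernel is not radial. Its retrieval map is $(1-\theta(x))\bar\xi+\theta(x)m$, where $\bar\xi$ is the mean memory, $\|m\|\le1$, and $\theta$ and $\nabla\theta$ are $O(\epsilon)$. Let $\epsilon$ be small. If $\|\bar\xi\|\le3$, the map is a contraction. Otherwise its image avoids the unit ball, and its second iterate is constant. So this kernel is convergent.

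## B Supplementary Theoretical Backgrounds

We use four classical facts.

- **(F1)** If $E$ is real analytic near $x^*$, then $|E(x)-E(x^*)|^\theta\le C\|\nabla E(x)\|$ near $x^*$, for some $C$ and $\theta\in(0,1)$ (Łojasiewicz, 1965).
- **(F2)** A map $\sigma:\mathbb R^M\to\mathbb R^M$ is *monotone* if $\langle\sigma(z)-\sigma(z'),z-z'\rangle\ge0$ for all $z,z'$. Such a map is continuous almost everywhere (Mignot, 1976).
- **(F3)** A continuous positive definite function on $\mathbb R^d$ is the Fourier transform of a unique finite positive measure (Bochner's theorem).
- **(F4)** A nonempty family $\mathcal B$ of subsets of $[M]$ is the set of bases of a matroid exactly when it satisfies basis exchange: for $A,B\in\mathcal B$ and $a\in A\setminus B$, some $b\in B\setminus A$ has $A-a+b\in\mathcal B$. The greedy basis has maximum weight, and it is the only such basis when the weights are distinct (Edmonds, 1971).

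The following argument is standard (Absil et al., 2005).

**Lemma B.1.** Let $\mathcal T$ map a compact set into itself. Let $E$ be continuous there, with $E(\mathcal Tx)\le E(x)-c\|\mathcal Tx-x\|^2$ for some $c>0$. Suppose each point $x^*$ has a neighborhood on which $|E(x)-E(x^*)|^\theta\le C\|\mathcal Tx-x\|$, for some $C$ and $\theta\in(0,1)$. Then every orbit converges.

*Proof.* Let $x^*$ be a cluster point of an orbit $(x_t)$. Then $\delta_t=E(x_t)-E(x^*)$ decreases to $0$. If some $\delta_t=0$, the orbit is constant from then on. Otherwise, whenever $x_t$ is in the neighborhood of $x^*$, concavity gives

$$\delta_t^{1-\theta}-\delta_{t+1}^{1-\theta}\ge(1-\theta)\delta_t^{-\theta}(\delta_t-\delta_{t+1})\ge\frac{(1-\theta)c}{C}\|x_{t+1}-x_t\|.$$

Start at a time when $\|x_t-x^*\|$ and $\delta_t$ are both small. Summing shows that the orbit never leaves the neighborhood and has finite length. ∎

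After one step, every orbit of (2.1) or (2.2) lies in the convex hull of the memories. We apply the lemma on that set.

## C Proofs of Main Text

### C.1 Theorem 3.1

Write $L=\log\mathcal K$. By symmetry of $\mathcal K$, the matrix $g(x)$ is symmetric and

$$v_x(u)=\nabla_1L(x,x+u)-\nabla_1L(x,x)=g(x)u+O(\|u\|^2).$$

Fix $x$ and a linear subspace $P$. Let $\nu$ be a finitely supported probability measure on $P$ with mean zero. Let $\mathcal T_\nu$ be the weighted version of (2.1) in which the memory $x+u$ has weight $\nu(u)/\mathcal K(x,x+u)$. This map preserves $x+P$ and fixes $x$. Its derivative at $x$, as an operator on $P$, is

$$J(\nu)=\sum_u\nu(u)\,u\,\langle v_x(u),\cdot\rangle.$$

These operators form a convex set $\mathcal J$. The mean-zero measure on $\{u,-\epsilon u\}$ gives

$$J=\frac{\epsilon}{1+\epsilon}\,u\,\langle v_x(u)-v_x(-\epsilon u),\cdot\rangle.\tag{C.1}$$

For $\epsilon=1$, its trace is $G_x(u)$.

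We need four lemmas. The first removes the weights.

**Lemma C.1.** Let $\pi_z$ be probability weights on fixed points $\zeta_1,\dots,\zeta_m\in x+P$, continuous in a parameter $z$. There are unweighted memory sets of size $N$ in $x+P$, continuous in $z$, whose retrieval maps converge to the $\pi_z$-weighted maps as $N\to\infty$. The convergence is uniform in $z$ and locally uniform in the query.

*Proof.* Let $\gamma:[1,m]\to x+P$ be a path with $\gamma(j)=\zeta_j$, and let $W_j=\sum_{l\le j}\pi_z(\zeta_l)$. For $i\in[N]$, put

$$\xi_i=\gamma\Big(1+\sum_{j<m}\min\{1,\max\{0,i-NW_j\}\}\Big).$$

These points are continuous in $z$, and $\xi_i=\zeta_j$ whenever $NW_{j-1}+1\le i\le NW_j$. So at least $N\pi_z(\zeta_j)-2$ memories sit at $\zeta_j$. At most $2m$ others remain, all in a fixed compact set. Dividing the numerator and denominator of (2.1) by $N$ proves the claim. ∎

**Lemma C.2 (No Expanding Rotation).** Let $\mathcal K$ be acyclic and resolving at $x$, and let $\dim P=2$. Then every $J\in\mathcal J$ with $\operatorname{tr}J>2$ has real eigenvalues.

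*Proof.* Suppose $J_0=J(\nu_0)$ has trace above $2$ and non-real eigenvalues. By (C.1), some $J_1=J(\nu_1)$ has determinant $0$ and nonzero trace. Put $J_s=(1-s)J_0+sJ_1$.

For small $s>0$, the operator $J_s$ has an eigenvalue $\lambda(s)$ with $|\lambda(s)|>1$ and argument $\vartheta(s)\in(0,\pi/2)$. It satisfies

$$(\operatorname{tr}J_s)^2=4\cos^2\vartheta(s)\,\det J_s.$$

If $\vartheta$ were constant, this would be a polynomial identity in $s$, and it fails at $s=1$. So we can choose $s_0>0$ and an integer $n\ge1$ with $\vartheta'(s_0)\neq0$ and $n\vartheta(s_0)\in2\pi\mathbb Z$.

Put $r_0=1/|\lambda(s_0)|<1$. For $(r,s)$ near $(r_0,s_0)$, the measure

$$(1-r)\delta_0+r\big((1-s)\nu_0+s\nu_1\big)$$

has Jacobian $rJ_s$. Because $\vartheta'(s_0)\ne0$, the complex number $z=r\lambda(s)$ is a local coordinate for $(r,s)$. Write $\mathcal T_z$ for the corresponding weighted map. Let $z$ range over a small closed disc centered at $e^{i\vartheta(s_0)}$ that contains no other $n$-th root of unity.

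Fix $u_0\in P\setminus\{0\}$. Let $\ell_s:P\to\mathbb C$ be the real-linear map with $\ell_sJ_s=\lambda(s)\ell_s$ and $\ell_s(u_0)=1$. It is continuous in $s$. It is injective, since $J_s$ has no invariant real line. For $j\in\{1,n\}$, define

$$H_j(z)=\epsilon^{-1}\ell_s\big(\mathcal T_z^{\,j}(x+\epsilon u_0)-x-\epsilon u_0\big).$$

As $\epsilon\to0$, we have $H_j(z)\to z^j-1$ uniformly on the disc. Fix $\epsilon$ so small that $H_1$ has no zero on the disc and $H_n$ has winding number one on its boundary.

Now replace $\mathcal T_z$ by the unweighted maps of Lemma C.1. For large $N$, both properties persist, so $H_n$ has a zero in the disc. At that parameter, $x+\epsilon u_0$ is periodic and is not fixed. This contradicts acyclicity. ∎

**Lemma C.3 (Straightness).** Let $\mathcal K$ be acyclic and resolving at $x$. Then $g(x)\succ0$, and $v_x(u)$ is a multiple of $g(x)u$ for every $u$.

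*Proof.* Write $g=g(x)$ and $v=v_x$.

**Step 1: Positivity.** Differentiating the identity $\nabla_1\log\kappa(x,x)=0$ gives $\kappa(x+tu,x)=1-\frac{t^2}{2}\langle u,gu\rangle+o(t^2)$. The Cauchy–Schwarz inequality in feature space gives

$$|\kappa(x+tu,y)-\kappa(x,y)|^2\le2-2\kappa(x+tu,x).$$

Hence $\kappa(x,y)^2\langle u,v(y-x)\rangle^2\le\langle u,gu\rangle$. For $u\ne0$, the resolving property makes the left side positive for some $y$.

**Step 2: Separation.** Fix a plane $P$, and let $\mathcal J_+=\{J\in\mathcal J:\operatorname{tr}J>2\}$. To each $J$ attach the quadratic form $\Omega_J(y)=\det(y,Jy)$, which vanishes on real eigenvectors. By Lemma C.2, the nonempty convex set $\{\Omega_J:J\in\mathcal J_+\}$ contains no definite form.

Separate this set from the open cone of positive definite forms, and also from that of negative definite forms. We obtain nonzero positive semidefinite matrices $A,B$ with

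$$\operatorname{tr}(A\Omega_J)\le0\le\operatorname{tr}(B\Omega_J)\qquad(J\in\mathcal J_+).$$

Two positive semidefinite matrices are simultaneously diagonalizable by congruence. So $P$ has a basis $e_1,e_2$ of determinant one with $A=\sum_i a_ie_ie_i^{\mathsf T}$ and $B=\sum_i b_ie_ie_i^{\mathsf T}$, where $a_i,b_i\ge0$. In this basis, $\Omega_J(e_1)=J_{21}$ and $\Omega_J(e_2)=-J_{12}$. Therefore

$$a_1J_{21}\le a_2J_{12},\qquad b_1J_{21}\ge b_2J_{12}\qquad(J\in\mathcal J_+).\tag{C.2}$$

**Step 3: The two inequalities form one equation.** Put $\Delta=a_2b_1-a_1b_2$. Nonnegative combinations of (C.2) give $\Delta J_{12}\ge0$ and $\Delta J_{21}\ge0$.

Suppose $\Delta\ne0$, and let $\tau$ be its sign. By the resolving property and (C.1), some $J\in\mathcal J_+$ has range spanned by $e_1-\tau e_2$. Its second row is $-\tau$ times its first. So $\operatorname{tr}J=-\tau(J_{12}+J_{21})\le0$, a contradiction.

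Thus $(b_1,b_2)$ is a positive multiple of $(a_1,a_2)$, and $a_1J_{21}=a_2J_{12}$ on $\mathcal J_+$. Mixing an element of $\mathcal J_+$ with a small amount of any $J\in\mathcal J$ keeps it in $\mathcal J_+$. So the equation holds on all of $\mathcal J$.

**Step 4: Conclusion.** Apply this equation to (C.1) with $u=u_1e_1+u_2e_2$. Divide by $\epsilon$ and let $\epsilon\to0$. This yields

$$a_1u_2\langle v(u),e_1\rangle=a_2u_1\langle v(u),e_2\rangle.\tag{C.3}$$

Replacing $u$ by $tu$, dividing by $t^2$ and letting $t\to0$ shows that (C.3) also holds with $gu$ in place of $v(u)$. The coefficient of $u_1u_2$ then gives $a_1\langle ge_1,e_1\rangle=a_2\langle ge_2,e_2\rangle$. Hence $a_1,a_2>0$.

For $u\ne0$, the restrictions to $P$ of $\langle v(u),\cdot\rangle$ and $\langle gu,\cdot\rangle$ thus satisfy the same nontrivial linear equation. The first is therefore $c$ times the second, where $c=\langle v(u),u\rangle/\langle gu,u\rangle$. This factor is the same for all planes containing $u$, so $v(u)=c\,gu$. ∎

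**Lemma C.4 (Constant Curvature).** Suppose $g(x)\succ0$ and $v_x(u)$ is a multiple of $g(x)u$ for all $x,u$. Then $g$ is a constant multiple of the metric induced by a flat or round chart, and $\mathcal K$ is radial for that chart.

*Proof.* We sum over repeated indices.

**Step 1: Lines are geodesics.** Let $L_{i;jk}$ denote $\partial_{x^i}\partial_{y^j}\partial_{y^k}L$ on the diagonal. It is symmetric in $j,k$. By symmetry of $L$,

$$\partial_kg_{ij}=L_{i;jk}+L_{j;ik}.$$

So $L_{i;jk}$ are the Christoffel symbols of the first kind of $g$. Taylor expansion gives

$$g^{-1}v_x(u)=u+\tfrac12\Gamma(u,u)+O(\|u\|^3).$$

It follows that $\Gamma(u,u)$ is a multiple of $u$. The polynomial identities $\Gamma^i(u,u)u^j=\Gamma^j(u,u)u^i$ show that the factor is linear in $u$. Thus $\Gamma^i_{jk}=\psi_j\delta^i_k+\psi_k\delta^i_j$ for a covector field $\psi$. Taking a trace gives $2(d+1)\psi_k=\partial_k\log\det g$.

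**Step 2: Beltrami's theorem.** We derive the global form that we need. Put $\Sigma=(\det g)^{1/(d+1)}g^{-1}$, so that $g=\Sigma^{-1}/\det\Sigma$. From $\partial_kg^{ij}=-\Gamma^i_{kl}g^{lj}-\Gamma^j_{kl}g^{il}$ we get

$$\partial_k\Sigma^{ij}=m^i\delta^j_k+m^j\delta^i_k,\qquad m=-\Sigma\psi.$$

Equate $\partial_l\partial_k\Sigma^{ij}$ with $\partial_k\partial_l\Sigma^{ij}$ and contract $j$ with $k$. This gives $\partial_lm^i=\lambda\delta^i_l$, with $\lambda=(\operatorname{div}m)/d$. Each $m^i$ therefore depends on $x^i$ alone. Since $d\ge2$, the function $\lambda$ is constant. So $m=\lambda x+m_0$, and

$$\Sigma(x)=\lambda xx^{\mathsf T}+xm_0^{\mathsf T}+m_0x^{\mathsf T}+\Sigma(0).$$

This matrix is positive definite on all of $\mathbb R^d$. If $\lambda=0$, this forces $m_0=0$, and $g$ is constant. Otherwise $\lambda>0$. Put $x_0=-m_0/\lambda$ and substitute $x=x_0+By$, where $BB^{\mathsf T}=\Sigma(x_0)/\lambda$. In the coordinate $y$, the metric is a constant multiple of

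$$\frac{(I+yy^{\mathsf T})^{-1}}{1+\|y\|^2}.$$

This is the pullback of the spherical metric under $y\mapsto(1,y)/\sqrt{1+\|y\|^2}$.

**Step 3: The kernel is radial.** Let $\rho(x,y)$ be the Euclidean or spherical distance between $\chi(x)$ and $\chi(y)$. Minimizing geodesics are straight segments. So for $x\neq y$, the gradient $\nabla_1\rho$ is a nonzero multiple of $g(x)(y-x)$. By hypothesis, $\nabla_1\kappa$ is then a multiple of $\nabla_1\rho$. By symmetry, $\nabla_2\kappa$ is a multiple of $\nabla_2\rho$.

Under $\chi$, each nonempty set $\{y:\rho(x,y)=r\}$ with $r>0$ is a $(d-1)$-sphere, or its intersection with an open half-space. It is connected, so $\kappa(x,\cdot)$ is constant on it. Thus $\kappa(x,y)=F(x,\rho(x,y))$. The function $F$ is smooth for $r>0$, because $(x,y)\mapsto(x,\rho)$ is a submersion off the diagonal.

Differentiating in $x$ shows that $\nabla_xF(x,r)$ is a multiple of $g(x)(y-x)$ for every $y$ at distance $r$ from $x$. These vectors are not all parallel, so $\nabla_xF=0$.

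The points $x$ that admit a given distance $r$ form either all of $\mathbb R^d$ or the complement of a closed ellipsoid, possibly a single point. This set is connected. Hence $F$ depends on $r$ alone. ∎

**Proof of Theorem 3.1(a).** Combine Lemmas C.3 and C.4. ∎

**Proof of Theorem 3.1(b).** Let $F$ now be an antiderivative of $f$. It is concave. Put $\chi_\mu=\chi(\xi_\mu)$. Let $\alpha_\mu=\sqrt{\mathcal K(\xi_\mu,\xi_\mu)}$ in the flat case, and multiply this by $\sqrt{1+\|A\xi_\mu+b\|^2}$ in the round case. Define

$$E(x)=\sum_\mu\alpha_\mu F\big(\tfrac12\|\chi(x)-\chi_\mu\|^2\big),\qquad\omega_\mu(x)=\alpha_\mu f\big(\tfrac12\|\chi(x)-\chi_\mu\|^2\big).$$

By (2.1), we have $\sum_\mu\omega_\mu\chi_\mu=h\,\chi(\mathcal Tx)$. Here $h=\sum_\mu\omega_\mu$ in the flat case, and $h=\|\sum_\mu\omega_\mu\chi_\mu\|$ in the round case. In both cases $h$ is positive and continuous. Concavity gives

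$$E(\mathcal Tx)-E(x)\le\frac12\sum_\mu\omega_\mu\big(\|\chi(\mathcal Tx)-\chi_\mu\|^2-\|\chi(x)-\chi_\mu\|^2\big)=-\frac h2\|\chi(\mathcal Tx)-\chi(x)\|^2.$$

In the round case, the equality uses $\|\chi\|=1$. Since $\chi$ is injective, there are no cycles.

Next, using $D\chi^{\mathsf T}\chi=0$ in the round case,

$$\nabla E(x)=h\,D\chi(x)^{\mathsf T}\big(\chi(x)-\chi(\mathcal Tx)\big).$$

The chart is bi-Lipschitz on compact sets. If $f$ is analytic, then so is $E$, and (F1) with Lemma B.1 gives convergence. ∎

**Proof of Theorem 3.1(c).** If $f$ is nonincreasing, so is $f^q$, and (b) applies.

Conversely, suppose all powers are acyclic. Passing to $\mathcal K^q$ multiplies $v$, $g$ and $G$ by $q$. Since $G_x(u)=\langle u,g(x)u\rangle+o(\|u\|^2)$, some power is resolving at any given $x$. Lemmas C.3 and C.4 then show that $\mathcal K$ is radial.

Suppose its profile has positive derivative somewhere. Then $\langle u,v_x(u)\rangle<0$ for some $x,u$. Use the memories $x+u$ and $x-\epsilon u$ as in (C.1). For small $\epsilon$ and large $q$, the weighted map of $\mathcal K^q$ has slope below $-1$ at $x$.

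By the implicit function theorem, a fixed point $y_0$ with slope below $-1$ survives when the weights are perturbed to rational numbers. Repeating the two memories realizes these weights. The resulting map $\mathcal T$ sends the segment between the memories into itself.

Just to the right of $y_0$, we have $\mathcal T(y)<y_0$ and $\mathcal T^2(y)>y$. Let $y_1$ be the first fixed point of $\mathcal T^2$ to the right of $y_0$. If $\mathcal T(y_1)=y_1$, then some $y\in(y_0,y_1)$ has $\mathcal T(y)=y_0$. This gives $\mathcal T^2(y)<y$, contradicting the choice of $y_1$. So $y_1$ lies on a cycle of $\mathcal K^q$, a contradiction. ∎

### C.2 Theorem 3.2

The implication (3) ⇒ (1) is immediate.

**Proof of (1) ⇒ (2).**

**Step 1: The map $\sigma$ is monotone.** Suppose $p=\sigma(z)$ and $p'=\sigma(z')$ satisfy $\langle p-p',z-z'\rangle<0$. For a parameter $\tau$, form the $M\times2$ matrices

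$$\Pi=[\,p',\ p\,],\qquad Z=\big[\,z+(\tau-\langle p,z\rangle)\mathbf 1,\ \ z'+(\tau-\langle p',z'\rangle)\mathbf 1\,\big].$$

With $a=\langle p'-p,z\rangle$ and $b=\langle p-p',z'\rangle$, we have

$$H=\Pi^{\mathsf T}Z=\begin{pmatrix}\tau+a&\tau\\ \tau&\tau+b\end{pmatrix},\qquad a+b>0.$$

So $H\succ0$ for large $\tau$. The planar memory set $\Xi=H^{-1/2}Z^{\mathsf T}$ satisfies $\Xi^{\mathsf T}\Xi\Pi=Z$.

Up to common shifts, the query $\Xi p'$ has scores $z$, and the query $\Xi p$ has scores $z'$. Retrieval therefore swaps these two queries. They are distinct, since they receive different attention vectors. This contradicts (1).

**Step 2: The map $\sigma$ has no curl.** At any $z$, the finitely many vectors $\nabla\mathrm{lse}_S(z)$ are distinct, because their supports differ. So $\mathcal M$ is constant near every continuity point of $\sigma$. By (F2), it is locally constant on an open set $U$ of full measure.

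Let $\sigma^\epsilon$ be the convolution of $\sigma$ with a smooth probability density supported in the $\epsilon$-ball. It is smooth and monotone, with values in $[0,1]^M$. Fix $i\neq j$ and put

$$\omega^\epsilon=\tfrac12(\partial_i\sigma^\epsilon_j-\partial_j\sigma^\epsilon_i).$$

Freeze the other coordinates, and consider the planar map $(z_i,z_j)\mapsto(z_i+\sigma_i^\epsilon,\ z_j+\sigma_j^\epsilon)$. It is injective by monotonicity. The symmetric part of its Jacobian is positive definite, so its Jacobian determinant is at least $(\omega^\epsilon)^2$. Changing variables gives

$$\int_{[-R,R]^2}(\omega^\epsilon)^2\,dz_i\,dz_j\le(2R+1)^2.$$

Thus $\omega^\epsilon$ is bounded in $L^2_{\rm loc}(\mathbb R^M)$. It vanishes at points whose $2\epsilon$-ball lies in $U$. Within any box, the measure of the remaining points tends to zero. By Cauchy–Schwarz, $\omega^\epsilon\to0$ in $L^1_{\rm loc}$. Hence $\partial_i\sigma_j=\partial_j\sigma_i$ as distributions.

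**Step 3: A convex potential.** By Step 2, each $\sigma^\epsilon$ is the gradient of a convex $1$-Lipschitz function vanishing at $0$. A subsequence of these functions converges locally uniformly to a convex $\Psi$, with $\nabla\Psi=\sigma$ on $U$.

Fix any $z$. For almost every $y$, almost every point of the segment $[z,y]$ lies in $U$. Integrating along the segment and using monotonicity gives

$$\Psi(y)\ge\Psi(z)+\langle\sigma(z),y-z\rangle.\tag{C.4}$$

By continuity, this holds for all $y$.

**Step 4: Its exponential is convex in the weights.** Define $Q(w)=\exp\Psi(\log w)$ on $(0,\infty)^M$. Near each point of $U$, we have $\Psi=\mathrm{lse}_S+\text{const}$. So $Q$ is locally linear on an open set of full measure.

By (C.4), $Q$ is the supremum of the monomials

$$R_z(w)=\exp\big(\Psi(z)+\langle\sigma(z),\log w-z\rangle\big).$$

Their second derivatives satisfy $|\partial_i\partial_jR_z|\le Q(w)/(w_iw_j)$. Hence, on each compact convex subset of the orthant, $Q+C\|w\|^2$ is convex for some $C$.

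The Hessians of the mollifications of $Q$ are therefore locally uniformly bounded below. At almost every point, they vanish for all small $\epsilon$. Fatou's lemma shows that the distributional Hessian of $Q$ is positive semidefinite. So $Q$ is convex.

**Step 5: The constants.** Put $c_S=\inf_{w'}Q(w')/w'(S)$. Fix $z$, and let $w=e^z$ and $S=\mathcal M(z)$. The function $R_z$ touches the convex function $Q$ from below at $w$. Its gradient there, $\frac{Q(w)}{w(S)}\mathbf 1_S$, is thus a subgradient of $Q$. This means that

$$Q(w')\ge\frac{Q(w)}{w(S)}\,w'(S)\qquad\text{for all }w'.$$

So $c_S\,w(S)=Q(w)\ge c_{S'}\,w(S')$ for every $S'$, which is (3.1). ∎

**Proof of (2) ⇒ (3).** For $c_S>0$, let

$$E_S(x)=\tfrac12\|x\|^2-\log c_S-\mathrm{lse}_S(\Xi^{\mathsf T}x).$$

The energy (3.2) is $E=\min_SE_S$. If $S$ is the mask selected at $x$, then $E(x)=E_S(x)$ and $\mathcal Tx=x-\nabla E_S(x)$. Convexity of $\mathrm{lse}_S$ gives

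$$E(\mathcal Tx)\le E_S(\mathcal Tx)\le E(x)-\tfrac12\|\mathcal Tx-x\|^2.$$

Near a point $x^*$, only masks with $E_S(x^*)=E(x^*)$ can be selected. Apply (F1) to these finitely many analytic functions, and take the largest exponent and constant. Lemma B.1 gives convergence. ∎

### C.3 Corollary 4.1

By Theorem 3.1(a), the kernel is radial. The space $V=\operatorname{span}\{\kappa(\cdot,y):y\in\mathbb R^d\}$ has dimension at most $D$.

**Flat case.** By (F3), $\kappa(x,y)=\int e^{i\langle\omega,A(x-y)\rangle}\,dm(\omega)$ for a rotation-invariant probability measure $m$. The exponentials span a dense subspace of $L^2(m)$, and their Gram matrices have rank at most $D$. So $m$ has finite support. Since $d\ge2$, rotation invariance forces $m=\delta_0$. Then $\kappa\equiv1$, which is not resolving.

**Round case.** On the open hemisphere $\chi(\mathbb R^d)$, write $\kappa=\varphi(\langle X,Y\rangle)$. The function $\varphi$ is smooth on $(-1,1)$.

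Rotating $X$ has the same effect as rotating $Y$ backwards. Also, $V$ is closed under pointwise limits. So $V$ is invariant under all infinitesimal rotations.

Fix $Y$, and take orthonormal coordinates $X_0=\langle X,Y\rangle,X_1,\dots,X_d$. The complex rotation field

$$\mathcal Z=(X_1\partial_0-X_0\partial_1)+i(X_2\partial_0-X_0\partial_2)$$

satisfies $\mathcal ZX_0=X_1+iX_2$ and $\mathcal Z(X_1+iX_2)=0$. Away from $Y$, the functions

$$\mathcal Z^n\varphi(X_0)=(X_1+iX_2)^n\varphi^{(n)}(X_0),\qquad n=0,\dots,D,$$

are therefore restrictions of elements of $V+iV$.

The nonzero ones are eigenfunctions of $X_1\partial_2-X_2\partial_1$ with distinct eigenvalues $in$, so they are linearly independent. One of the $D+1$ functions must thus vanish. It follows that $\varphi^{(D)}=0$ on the interior of the range of $X_0$. These intervals cover $(-1,1)$ as $Y$ varies, so $\varphi$ is a polynomial.

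**Converse.** The kernel $(1+\langle\chi(x),\chi(y)\rangle)^q$ has profile $(1-s/2)^q$ on $[0,2)$. It is convergent by Theorem 3.1(b). If $\rho_t$ is the angle between $\chi(x)$ and $\chi(x+tu)$, then

$$\langle u,v_x(tu)\rangle=q\,\|D\chi(x)u\|\tan(\rho_t/2)\qquad(t>0).$$

This is positive and increasing in $t$, and the same holds with $-u$ in place of $u$. Hence $G_x(tu)\to\infty$, and the kernel is resolving. ∎

### C.4 Corollary 4.2

Choose a plane $P$ inside the span of the differences $w_i-w_j$, and restrict queries and memories to $P$. We may then assume that $d=2$ and that the $w_j$ affinely span $\mathbb R^2$.

Let $\Lambda(z)=\log\sum_je^{\langle w_j,z\rangle}$. Then

$$v_x(u)=\nabla\Lambda(2x+u)-\nabla\Lambda(2x),\qquad g(x)=\nabla^2\Lambda(2x).$$

For $u\ne0$, the ratio $2G_x(tu)/t$ tends to $\max_j\langle w_j,u\rangle-\min_j\langle w_j,u\rangle>0$ as $t\to\infty$. So the kernel is resolving.

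If it were acyclic, Lemmas C.3 and C.4 would make $g$ constant or round. In either case, $g$ decays at most polynomially along rays.

However, $g(tu)$ is the covariance of the $w_j$ under weights proportional to $e^{2t\langle w_j,u\rangle}$. For generic $u$, these weights concentrate on a single point exponentially fast. So $g(tu)$ decays exponentially, a contradiction. ∎

### C.5 Proposition 4.1

Let $\phi(t)=\mathrm{elu}(t)+1$, which equals $1+t$ for $t\ge0$ and $e^t$ for $t<0$. Then $\phi(t)\ge1+t$ and $0<\phi'\le1$. Put $Z=\sum_i\phi(x_i)$, $p_i=\phi(x_i)/Z$ and $\eta=e^{-3}$. Indices are taken modulo $3$.

We have $\mathcal K(x,\xi_i)=Z(4p_i+p_{i+1}+\eta p_{i+2})$. Substituting into (2.1) gives

$$\mathcal T(x)_i=A\big(p_i-\tfrac13\big)-B\big(p_{i+1}-\tfrac13\big),\qquad A=\frac{3(5-2\eta)}{5+\eta},\quad B=\frac{3(2+\eta)}{5+\eta}.$$

Here $2.9<A<3$ and $B>1.2$. The image of $\mathcal T$ lies in the plane $P=\{x:\sum_ix_i=0\}$.

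**The origin is the only fixed point.** A fixed point lies in $P$, so $Z\ge3>A$. It satisfies

$$x_i-\frac{A\,\phi(x_i)}{Z}=-\frac{B\,\phi(x_{i+1})}{Z}-\frac{A-B}{3}.$$

For this value of $Z$, the left side is strictly increasing in $x_i$, and the right side is strictly decreasing in $x_{i+1}$. So

$$\operatorname{sgn}(x_i-x_{i+1})=-\operatorname{sgn}(x_{i+1}-x_{i+2}).$$

Applying this three times shows that all differences vanish. Hence $x=0$.

**The origin repels.** On $P$, the cyclic shift $R$ is a rotation by $120^\circ$. The derivative of $\mathcal T$ at $0$ is $(AI-BR)/3$. It multiplies every length by $\sqrt{A^2+AB+B^2}/3>1$. Since $\mathcal T$ is continuous, an orbit can therefore converge only by hitting $0$ exactly.

**Other orbits never hit it.** The operator $AI-BR$ is invertible on $P$. So $\mathcal T(x)=0$ exactly when $p$ is uniform, that is, when $x_1=x_2=x_3$. The only such point of $P$ is $0$. An orbit that starts off this line thus stays in $P\setminus\{0\}$ after its first step. ∎

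### C.6 Corollary 4.3

For a matroid rule, take $c_S=1$ on bases and $c_S=0$ elsewhere. By (F4), condition (3.1) holds.

Conversely, suppose a rank rule satisfies (3.1), and let $\mathcal B$ be the family of its masks. Each $S\in\mathcal B$ has $c_S>0$. Every ordering defines a cone of positive weight vectors $w=e^z$. On that cone, the continuous function $\max_{S'}c_{S'}w(S')$ equals $c_Sw(S)$, where $S$ is the mask of the ordering.

Take two orderings that differ by swapping adjacent elements $i,j$, and let $S,S'$ be their masks. The two linear functions agree on the common wall $w_i=w_j$. So, for some $\gamma$,

$$c_S\mathbf 1_S-c_{S'}\mathbf 1_{S'}=\gamma\,(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}).$$

If $S\cup S'$ has an element outside $\{i,j\}$, that coordinate gives $c_S=c_{S'}$. Summing the coordinates then gives $|S|=|S'|$. Otherwise $S=S'=\{i,j\}$, because masks have at least two elements.

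Adjacent swaps connect all orderings. So all masks have the same size and the same constant. The mask of an ordering therefore maximizes $w(\cdot)$ over $\mathcal B$ for every $w$ in the closure of its cone.

Now let $A,B\in\mathcal B$ and $a\in A\setminus B$. Rank $A-a$ first, then $B\setminus A$, then everything else. Let $S$ be the mask of this ordering. The indicator vectors of $A-a$ and of $(A-a)\cup B$ lie in the closed cone. Comparing $S$ with $A$ for the first vector, and with $B$ for the second, gives

$$A-a\subseteq S\subseteq(A-a)\cup B.$$

Hence $S=A-a+b$ for some $b\in B\setminus A$. By (F4), $\mathcal B$ is the set of bases of a matroid, and the rule selects its greedy basis. The last claim of the corollary follows from Theorem 3.2. ∎
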